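# Newton's Method at Generic Multiple Roots of Corank One: Arithmetic of the Convergence Rate, and Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Newton's method near a solution $x^*$ of smooth equations $F(x)=0$ in $n\ge2$ unknowns, when $F'(x^*)$ has a one-dimensional null space and $x^*$ has finite multiplicity $\mu$. For $\mu=2$, a theorem of Griewank gives linear convergence, with constants that are uniform along almost every ray into $x^*$. For $\mu\ge3$, under a generic condition on $F''(x^*)$, we show that this property depends on the arithmetic of $\mu$. If $\mu=2^p$ it holds, but the error is reduced by the factor $1-1/\mu$ only once in $p$ steps. If $\mu$ divides a number $2^j+1$, it holds for one open set of problems and fails for another. For all other $\mu$ it always fails, and on an open set of problems Newton's method converges sublinearly from a starlike domain. Further, when $\mu$ is known, damping the first step and overrelaxing every $\lceil\log_2\mu\rceil$-th step gives multistep superlinear convergence from almost every direction, under the same generic condition.

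**Keywords** Nonlinear Equations · Newton's Method · Singular Solutions · Overrelaxation · Tent Map

**Mathematics Subject Classification** 65H10 · 90C53 · 37N30

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be smooth, and let $x^*$ be a solution of $F(x)=0$ at which $F'(x^*)$ is singular. When $n=1$, Newton's method converges to a root of multiplicity $\mu$ with ratio $1-1/\mu$. For general $n$, Griewank [4] proved convergence with ratio $1/2$ from almost every direction, under a 2-regularity condition. Oberlin and Wright [12] extended this theorem to semismooth Jacobians and accelerated the iteration by overrelaxing alternate steps. Their test set also contains problems on which 2-regularity fails, and there they observe the scalar ratios $2/3$ and $3/4$. We ask what Newton's method typically does when 2-regularity fails, and whether overrelaxation still helps.

We treat solutions of *corank one*, meaning $\dim\ker F'(x^*)=1$. For these, 2-regularity is equivalent to $\mu=2$. For finite $\mu\ge3$ and $n\ge2$, we assume that $x^*$ is *curved* (Definition 2). This condition excludes only a proper algebraic subset of the possible second derivatives.

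The scalar ratio turns out to be exceptional. The iterates approach $x^*$ along a curve. Suppose that an iterate is at distance $\rho$ from $x^*$ and at distance $\rho^b$ from the curve. The next step makes real progress only if $b\ge\mu-1$, and such a step resets $b$ to $2$. Otherwise the step applies the tent map
$$b\mapsto 2\min(b,\mu-b).$$
The wait for the next useful step is therefore governed by the powers of $2$ modulo $\mu$.

In the first part of the paper we make this description rigorous. Section 4 shows that Griewank's conclusion extends to all curved solutions of multiplicity $\mu$ if and only if $\mu$ is a power of two. It also identifies the multiplicities for which the conclusion extends to none. Section 5 proves that convergence is sublinear on an open set of problems for each of the latter multiplicities.

In the second part, Section 6, we show that step lengths alone remove the obstruction. They give superlinear convergence at every curved solution of known multiplicity. Section 7 applies the results to minimization and complementarity. In one family of minimization problems, Newton's method converges linearly when the objective grows like $s^6$ or $s^{10}$ along its valley, and sublinearly when it grows like $s^8$.

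Definitions are collected in Section 2, and earlier work is reviewed in Section 3.

## 2 Definitions and Properties

Throughout, $F$ is $C^\infty$ near $x^*$ and $n\ge2$. The norm is Euclidean, and $\mathcal S$ is the unit sphere. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$. The Newton step at $x$ is $d=-F'(x)^{-1}F(x)$.

### 2.1 Starlike Domains

An open set is a *starlike domain* about $x^*$ if it contains the open segment from $x^*$ to each of its points. A direction $t\in\mathcal S$ is *excluded* if the ray $\{x^*+\rho t:\rho>0\}$ misses the set. The domain is *directionally dense* if its excluded directions form a null set.

We construct all such domains in one way. Let $\Omega\subseteq\mathcal S$ be open. Suppose that for every compact $K\subset\Omega$, an assertion holds at $x_0=x^*+\rho t$ whenever $t\in K$ and $0<\rho<\rho_K$. The union of the interiors of these truncated cones is a starlike domain on which the assertion holds. Its excluded directions are those outside $\Omega$.

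**Definition 1** The solution $x^*$ has *property (G)* if for almost every $t\in\mathcal S$ there are $C,\rho_0>0$ and $\theta\in(0,1)$ such that, for $0<\rho<\rho_0$, the Newton sequence from $x_0=x^*+\rho t$ is well defined and
$$\|x_k-x^*\|\le C\theta^k\rho\qquad\text{for all }k.$$

Smooth 2-regular solutions have property (G) [4]. We do not use this fact in our proofs.

### 2.2 Standard Form and Multiplicity

Let $x^*$ have corank one. Newton's method is unaffected by a rigid motion of $x$ and a nonsingular linear transformation of $F$. We may therefore assume that
$$x^*=0,\qquad x=(s,y)\in\mathbb R\times\mathbb R^{n-1},\qquad F=(F_1,F_2),\qquad F'(0)=\begin{bmatrix}0&0\\0&I\end{bmatrix}.$$
Put $w=F_2(x)=y+O(\|x\|^2)$. Then $(s,w)$ are local coordinates, and we write $F_1(x)=g(s,w)$. These coordinates serve only to describe the iterates, since the steps are taken in $x$. Note that $\|x\|=|s|(1+o(1))$ when $w=o(|s|)$.

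The *multiplicity* $\mu$ is the order of vanishing of $F_1$ on the curve $w=0$:
$$g(s,0)=cs^\mu+O(s^{\mu+1}),\qquad c\ne0 .$$
From now on $3\le\mu<\infty$, and we set
$$\nu=\mu-1,\qquad p=\lceil\log_2\mu\rceil .$$
Since $g$ has no $s^2$ term,
$$g(s,w)=s\,h^Tw+R(w)+O(\|x\|^3),\qquad F_2(x)=y+Q(s,y)+O(\|x\|^3). \tag{1}$$
Here $h\in\mathbb R^{n-1}$, $R$ is a quadratic form, and $Q$ is a vector of $n-1$ quadratic forms. The triple $(h,R,Q)$ encodes $F''(0)$.

Every choice of $c\neq0$, $h$, $R$ and $Q$ occurs for every $\mu$: take $F_2=y+Q(s,y)$ and $F_1=cs^\mu+s\,h^TF_2+R(F_2)$. An *open set of problems* means the problems of multiplicity $\mu$ whose data $(c,h,R,Q)$ lie in a nonempty open set. All other Taylor coefficients compatible with that multiplicity are arbitrary.

### 2.3 Curved Solutions

Put $\kappa=Q(1,0)$, so that the curve $w=0$ is $y=-\kappa s^2+O(s^3)$. For $h^Tv\ne0$, define
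$$T(v)=Q\Big(\frac{R(v)}{h^Tv},\,-v\Big),\qquad U(v)=\Big(\frac{c}{h^Tv}\Big)^2\kappa .$$
These maps are homogeneous of degrees $2$ and $-2$. Let $\mathcal V$ be the set of $v$ for which, successively,
$$h^Tv\ne0,\quad h^TT(v)\ne0,\quad\dots,\quad h^TT^{p-1}(v)\ne0 .$$

**Definition 2** The solution $x^*$ is *curved* if $\kappa\in\mathcal V$.

The definition does not depend on the standard form chosen. Indeed, let $A=F'(x^*)$ and $B(d)=\frac12F''(x^*)[d,d]$, and regard $v$ as an element of $\operatorname{range}A$. The condition $h^Tv\ne0$ says that exactly one solution $d$ of $Ad=-v$ has $B(d)\in\operatorname{range}A$. For this solution, $T(v)=B(d)$. Also, $\kappa$ is the value of $B$ on a vector spanning $\ker A$.

If the quadratic form $h^TQ$ is definite, then $\mathcal V=\{v:h^Tv\ne0\}$ and $x^*$ is curved. After denominators are cleared, the condition $\kappa\in\mathcal V$ says that a polynomial in $(h,R,Q)$ is nonzero. The definite case shows that this polynomial is nontrivial, so curved solutions are generic. In the same way, at a curved solution $\mathcal V$ is an open cone of full measure.

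### 2.4 The Exponent Sequence

Let $b_1=2$ and, for as long as $b_j\le\mu-2$, let
$$b_{j+1}=2\min(b_j,\mu-b_j).$$
Given $\omega_1\in\mathbb R^{n-1}$, define
$$\omega_{j+1}=\begin{cases}T(\omega_j),& b_j<\mu/2,\\ U(\omega_j),&\mu/2<b_j\le\mu-2.\end{cases} \tag{2}$$

**Lemma 1**

(i) *If $\mu=2^p$, the sequence $\{b_j\}$ is $2,4,\dots,\mu$.*

(ii) *If $\mu$ is even and not a power of two, the sequence is infinite and never takes the value $\mu/2$.*

(iii) *If $\mu$ is odd, the sequence ends at $b_m=\nu$, where $m$ is the least positive integer with $2^m\equiv\pm1\pmod\mu$. Let $\varepsilon=1$ if the number of $j<m$ with $b_j>\mu/2$ is even, and $\varepsilon=-1$ otherwise. Then $\varepsilon=1$ if and only if $\mu$ divides some $2^j+1$.*

(iv) *Let $x^*$ be curved, and let $\omega_1$ be a positive multiple of $\kappa$, or of $T(v)$ with $v\in\mathcal V$. Then $\omega_j$ is defined and $h^T\omega_j\ne0$ whenever $b_j<\mu$.*

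*Proof* Part (i) is immediate. In general, $b_j$ is an even integer in $[2,\mu]$ and $b_j\equiv\pm2^j\pmod{2\mu}$, where the sign changes after each index with $b_j>\mu/2$.

In case (ii), an odd prime factor of $\mu$ cannot divide $b_j$, so $b_j\notin\{\mu/2,\mu\}$. Parity excludes $b_j=\mu-1$.

In case (iii), parity excludes $b_j\in\{1,\mu\}$. Hence the sequence stops exactly when $2^j\equiv\pm1\pmod\mu$, and then $\varepsilon2^m\equiv-1\pmod\mu$. If $\varepsilon=1$, then $\mu$ divides $2^m+1$. If $\varepsilon=-1$, then $2$ has order $m$ modulo $\mu$, and by minimality of $m$ none of its powers is $-1$.

For (iv), induction shows that $\omega_j$ is a positive multiple of some $T^i(v')$ with $v'\in\mathcal V$ and $2^i\le b_j$. If $b_j<\mu$, then $i\le p-1$. ∎

For a curved solution with odd $\mu$, put $N=2^m$. By homogeneity,
$$\text{replacing }\omega_1\text{ by }\gamma^2\omega_1\text{ multiplies }\omega_m\text{ by }\gamma^{\varepsilon N}. \tag{3}$$
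Let $\hat\omega$ be the value of $\omega_m$ obtained from $\omega_1=\kappa$, and define
$$\lambda=\nu^{-\varepsilon N-1}\,\frac{h^T\hat\omega}{c}\ne0,\qquad \varphi(\zeta)=1+\lambda\zeta^{-\varepsilon N}. \tag{4}$$
The number $\lambda$ depends continuously on the data. For fixed $(h,R,Q)$ it is a constant times an odd integer power of $c$, so it takes every nonzero real value.

## 3 Prior Work

*Regular singularities.* Convergence with ratio $1/2$ under 2-regularity was proved on cones by Reddien [13] and by Decker and Kelley [3], and on dense starlike domains by Griewank [4]. Oberlin and Wright [12] weakened the smoothness requirement. Izmailov, Kurennoy, and Solodov [7] covered perturbed Newton methods. Ratios $k/(k+1)$ are known when suitable low-order terms of $F$ vanish [2, 4, 14]. By Proposition 1 below, such results cannot cover curved solutions with $\mu\ge4$.

*Irregular singularities.* The closest earlier work is that of Griewank and Osborne [6], surveyed in [5]. They reduced the simplest irregular singularity to a scalar recursion with one parameter. They found convergence with ratio near $2/3$, divergence, and chaos. The case $\mu=3$ of Theorem 1(b) and the idea of a scalar reduction are essentially theirs. Yamagishi [15] studied the dynamics at certain multiple roots in $\mathbb C^2$. The tent map is invisible when $\mu=3$, and we know of no earlier appearance of it, or of the dependence on the arithmetic of $\mu$, in this setting. Sublinear convergence is known in special examples (see [8]). For smooth scalar equations it requires infinite multiplicity, whereas Theorem 2 gives open sets of problems with finite multiplicity.

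*Acceleration.* The schemes of Kelley and Suresh [10] and of [12] overrelax alternate steps at 2-regular solutions. Section 6 borrows from [10] the device of keeping the step length below its ideal value by a power of the step norm. Dallas and Pollock [1] analyze Anderson acceleration at singular points. Fast convergence at corank-one roots can also be obtained by constructing the local multiplicity structure [11] or by a homotopy endgame [9]. Theorem 3 is not meant to compete with those methods in order or generality. It shows that rescaling the ordinary Newton steps is enough.

## 4 Newton's Method near a Curved Solution

We work under the following hypothesis.

**Assumption 1** *$F$ is $C^\infty$ near $x^*$, and $x^*$ is a curved solution of corank one and finite multiplicity $\mu\ge3$.*

**Theorem 1** *Suppose that Assumption 1 holds.*

(a) *If $\mu=2^p$, then property (G) holds. From a directionally dense starlike domain, the Newton iterates converge to $x^*$ with*
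$$\lim_{k\to\infty}\frac{\|x_{k+p}-x^*\|}{\|x_k-x^*\|}=1-\frac1\mu .$$

(b) *Let $\mu$ divide some $2^j+1$. If $\lambda>0$, then property (G) holds. If $\lambda$ lies in a certain nonempty open interval depending only on $\mu$, then property (G) fails. In that case all Newton sequences from some nonempty starlike domain leave a fixed neighborhood of $x^*$.*

(c) *For every other $\mu$, property (G) fails. If such a $\mu$ is even, then for almost every $t$ and each fixed $k\ge1$, the iterates from $x_0=x^*+\rho t$ satisfy $\|x_1-x^*\|\asymp\rho$ and $x_k-x_1=O(\rho^2)$ as $\rho\downarrow0$.*

The next result concerns individual sequences.

**Proposition 1** *Suppose that Assumption 1 holds with $\mu\ge4$. Let $\{x_k\}$ be a Newton sequence converging to $x^*$ whose ratios $\|x_{k+1}-x^*\|/\|x_k-x^*\|$ are bounded away from zero. Then $1$ is a limit point of these ratios. If $\mu$ is even and not a power of two, then also $\|x_k-x^*\|^{1/k}\to1$.*

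The proofs occupy the rest of this section.

### 4.1 Short and Long Steps

**Lemma 2** *For $x$ near $0$, let $D=\partial_sg(s,w)$ and $E=g(s,w)-\partial_wg(s,w)\,w$. Then*
$$\begin{aligned}D&=\mu cs^{\nu}(1+O(s))+h^Tw+O(\|x\|\|w\|),\\ E&=cs^\mu(1+O(s))-R(w)+O(\|x\|\|w\|^2).\end{aligned} \tag{5}$$
*The matrix $F'(x)$ is nonsingular if and only if $D\ne0$. In that case the first component of $d$ is $\xi=-E/D$, and*
$$d=(\xi,-w)+O\big(\|x\|(|\xi|+\|w\|)\big). \tag{6}$$
*If $\xi$ is small and $\alpha$ is bounded, the point $x^+=x+\alpha d$ has $s^+=s+\alpha\xi$ and*
$$w^+=(1-\alpha)w+\alpha^2Q(\xi,-w)+O\big((\|x\|+|\xi|)(|\xi|+\|w\|)^2\big). \tag{7}$$

*Proof* Expanding $\partial_sg$ in $w$ gives the formula for $D$. Taylor's theorem about $(s,w)$ gives $g(s,0)=E+R(w)+O(\|x\|\|w\|^2)$, which is the formula for $E$.

The map $F$ is the composition of the local diffeomorphism $x\mapsto(s,w)$ with $(s,w)\mapsto(g(s,w),w)$. The latter has Jacobian determinant $D$. The Newton equations read
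$$F_2'(x)d=-w,\qquad D\xi-\partial_wg\,w=-g .$$
The second gives $\xi$. The first gives (6), since $F_2'(x)=[0\ \ I]+O(\|x\|)$. Finally,
$$F_2(x+\alpha d)=(1-\alpha)w+\alpha^2Q(d)+O\big((\|x\|+\|d\|)\|d\|^2\big),$$
and (7) follows from (6). ∎

Until Section 6 we take $\alpha=1$. For $s\neq0$ and $\zeta\ne-1/\nu$, define
$$\zeta(x)=1+\frac{h^Tw}{\nu cs^\nu},\qquad r(\zeta)=\frac{\nu\zeta}{1+\nu\zeta}.$$

**Lemma 3** *Let $w=s^b\omega$, where $b\ge2$ is an integer and $s\ne0$ is sufficiently small. In (i)–(iii), let $\omega$ range over a compact subset of $\{h^T\omega\ne0\}$. In each case below the Newton step is defined and the estimates are uniform.*

(i) *If $b<\mu/2$, then $\xi=O(s^2)$ and $w^+=(s^+)^{2b}\,(T(\omega)+O(s))$.*

(ii) *If $b=\mu/2$, then $\xi=O(s^2)$ and $w^+=O(s^\mu)$.*

(iii) *If $\mu/2<b\le\mu-2$, then $\xi=O(s^2)$ and $w^+=(s^+)^{2(\mu-b)}\,(U(\omega)+O(s))$.*

(iv) *If $b=\nu$, $\omega$ is bounded, and $\zeta=\zeta(x)$ ranges over a compact subset of $\mathbb R\setminus\{0,-1/\nu\}$, then*
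$$s^+=s\,(r(\zeta)+O(s)),\qquad w^+=(s^+)^2\big((\nu\zeta)^{-2}\kappa+O(s)\big).$$

*Proof* In (i)–(iii) we have $b\le\mu-2$, so (5) gives $D=s^b(h^T\omega+O(s))$. Comparing the exponents $2b$ and $\mu$ in $E$, we obtain in the three cases
$$\xi=s^b\Big(\frac{R(\omega)}{h^T\omega}+O(s)\Big),\qquad \xi=O(s^b),\qquad \xi=-s^{\mu-b}\Big(\frac{c}{h^T\omega}+O(s)\Big).$$
In each case $\xi=O(s^2)$, so $s^+=s(1+O(s))$. In case (iii) we also have $w=O(s\xi)$. The claims now follow from (7).

In (iv), $D=cs^\nu(1+\nu\zeta+O(s))$. Since $2\nu\ge\mu+1$, we have $E=cs^\mu(1+O(s))$. Thus $\xi=-s\big((1+\nu\zeta)^{-1}+O(s)\big)$. This gives the formula for $s^+$ and shows that $\xi/s^+=-1/(\nu\zeta)+O(s)$. Since $w=O(s^2)$, (7) gives $w^+=\xi^2\kappa+O(s^3)$. ∎

We call steps of types (i)–(iii) *short* and steps of type (iv) *long*. The maps $T$ and $U$ are smooth on $\{h^Tv\neq0\}$. By Lemma 1(iv), we may therefore apply Lemma 3 any fixed number of times along the sequence (2). An error $O(s)$ or $o(1)$ in $\omega_1$ produces an error of the same kind in $\omega_j$.

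### 4.2 The First Step

Call $t=(t_s,t_y)\in\mathcal S$ *admissible* if
$$t_y\in\mathcal V\qquad\text{and}\qquad G(t):=t_s+\frac{R(t_y)}{h^Tt_y}\ne0 .$$
The admissible directions form an open set of full measure. Let $x_0=\rho t$, with $t$ in a compact set of admissible directions. Then $w_0=\rho t_y+O(\rho^2)$. Since $\mu\ge3$, (5) gives $D=\rho(h^Tt_y+O(\rho))$ and $E=-\rho^2(R(t_y)+O(\rho))$. Hence
$$d_0=\rho\Big(\frac{R(t_y)}{h^Tt_y},\,-t_y\Big)+O(\rho^2), \tag{8}$$
and by (7),
$$s_1=\rho\,(G(t)+O(\rho)),\qquad w_1=s_1^2\big(G(t)^{-2}T(t_y)+O(\rho)\big). \tag{9}$$
Thus $x_1$ is at the start of the exponent sequence, and Lemma 1(iv) applies.

### 4.3 Even Multiplicity

*Proof of Theorem 1(a).* Let
$$\mathcal W=\{x:0<|s|\le\delta,\ \|w\|\le|s|^{\mu-1/2}\}.$$
On $\mathcal W$ we have $\zeta(x)=1+O(|s|^{1/2})$. By Lemma 3(iv), a step from $\mathcal W$ multiplies $s$ by $r(1)+o(1)=1-1/\mu+o(1)$, and gives $w^+=(s^+)^2(\nu^{-2}\kappa+o(1))$.

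There follow $p-2$ steps of type (i) and one of type (ii). Each multiplies $s$ by $1+O(s)$, and after the last we have $w=O(s^\mu)$. For small $\delta$, therefore, $p$ steps map $\mathcal W$ into itself and multiply $s$ by a positive factor $1-1/\mu+o(1)\le1-1/(2\mu)$. All points involved have $w=O(s^2)$, so their norms are $|s|(1+o(1))$.

By (9), the $p-1$ steps after $x_1$ are short steps of the same types. So for small $\rho$ we have $x_p\in\mathcal W$ and $x_0,\dots,x_p=O(\rho)$. This proves property (G). Any $p$ consecutive steps after $x_p$ include exactly one long step, which proves the limit. ∎

*Proof of Theorem 1(c) for even $\mu$.* Fix $k$ and an admissible $t$. By (9) and Lemmas 1(ii), 1(iv) and 3, the $k-1$ steps after $x_1$ are short when $\rho$ is small. Thus $x_k-x_1=O(\rho^2)$ and $\|x_k\|/\rho\to|G(t)|>0$. The inequality in Definition 1 would give $|G(t)|\le C\theta^k$ for every $k$, which is impossible. ∎

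### 4.4 Odd Multiplicity

**Lemma 4** *Let $\mu$ be odd, let $Z\subset\mathbb R\setminus\{0,-1/\nu\}$ be compact, and let $M>\max_{\zeta\in Z}\|(\nu\zeta)^{-\varepsilon N}\hat\omega\|$. Suppose that $\zeta=\zeta(x)\in Z$, that $\|w\|\le M|s|^\nu$, and that $s\ne0$ is sufficiently small. Then the next $m$ Newton iterates are defined and have norms $\asymp|s|$. The last of them, $x'$, satisfies*
$$s'=s\,(r(\zeta)+O(s)),\qquad \zeta(x')=\varphi(\zeta)+O(s),\qquad\|w'\|\le M|s'|^\nu .$$

*Proof* One long step gives $\omega_1=(\nu\zeta)^{-2}\kappa+O(s)$. By Lemma 3 and (3), the next $m-1$ steps are short and give
$$w'=(s')^\nu\big((\nu\zeta)^{-\varepsilon N}\hat\omega+O(s)\big).$$
The claims follow from (4). ∎

We call these $m$ steps a *cycle*. The same argument, started from (9), shows that $s_m=\rho(G(t)+O(\rho))$, that $w_m=O(s_m^\nu)$, and that
$$\zeta(x_m)=\zeta_0(t)+O(\rho),\qquad \zeta_0(t)=1+\Lambda(t_y)\,G(t)^{-\varepsilon N}. \tag{10}$$
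Here $\Lambda(t_y)=h^T\omega_m/(\nu c)\ne0$, with $\omega_m$ computed from $\omega_1=T(t_y)$.

The expression $\zeta_0(t)$ is unchanged when $t$ is rescaled, so we may fix $t_y\in\mathcal V$ and let $t_s$ range over $\mathbb R$. Then $\zeta_0-1$ takes every value of one sign, each exactly twice. It follows that $\zeta_0(t)\notin\{0,-1/\nu\}$ for almost every $t$, and that $|\zeta_0(t)|$ takes every value in $(1,\infty)$.

*Proof of Theorem 1(b).* Here $\varepsilon=1$ and $\varphi(\zeta)=1+\lambda\zeta^{-N}$.

Suppose that $\lambda>0$, and let $t$ be admissible with $\zeta_0(t)\notin\{0,-1/\nu\}$. Then $\varphi(\zeta_0)>1$. Choose $K>\max(1+\lambda,\varphi(\zeta_0))$ and put $Z=[1,K]$. For small $\rho$, Lemma 4 gives $\zeta(x_{2m})\in Z$. Now $\varphi(Z)$ is a compact subset of the interior of $Z$, and $0<r\le r(K)<1$ on $Z$. Hence, for small $\rho$, Lemma 4 applies to every later cycle, and each cycle multiplies $|s|$ by at most $(1+r(K))/2$. This proves property (G).

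For the second claim, Appendix A exhibits a value $\lambda<-1$ and a compact interval $J$, whose interior meets $(0,1)$, such that
$$\begin{gathered}J,\ \varphi(J),\ \varphi^2(J)\ \text{ avoid }\{0,-1/\nu\},\qquad \varphi^3(J)\subset\operatorname{int}J,\\ \big|r(\zeta)\,r(\varphi(\zeta))\,r(\varphi^2(\zeta))\big|>1.05\quad\text{for }\zeta\in J.\end{gathered} \tag{11}$$
These conditions persist for $\lambda$ in an open interval. As $|\zeta_0|$ ranges over $(1,\infty)$, the value $\varphi(\zeta_0)$ ranges over $(1+\lambda,1)\supset(0,1)$. So there is a compact set of admissible directions, with nonempty interior, on which $\zeta(x_{2m})\in J$ for small $\rho$.

By (11) and Lemma 4, there is $\delta>0$, independent of $\rho$, with the following property. While $|s|\le\delta$, three further cycles return $\zeta$ to $J$ and multiply $|s|$ by at least $1.04$. The iterates therefore reach $|s|>\delta$. ∎

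*Proof of Theorem 1(c) for odd $\mu$.* Here $\varepsilon=-1$ and $\varphi(\zeta)=1+\lambda\zeta^N$. Choose $K\ge2$ such that $|\varphi(\zeta)|\ge2|\zeta|$ for $|\zeta|\ge K$. On a nonempty open set of admissible directions we have $|\zeta_0(t)|>K$, and hence $|\varphi^i(\zeta_0)|\ge2^iK$. For $|\zeta|\ge K$ we have $|r(\zeta)|\ge1-1/(\nu|\zeta|)$. For each fixed $j$, Lemma 4 now gives
$$\lim_{\rho\downarrow0}\frac{\|x_{(j+1)m}\|}{\rho}=|G(t)|\prod_{i=0}^{j-1}\big|r(\varphi^i(\zeta_0))\big|\ge|G(t)|\Big(1-\frac{2}{\nu K}\Big)\ge\frac{|G(t)|}2 .$$
Since $j$ is arbitrary, property (G) fails. ∎

### 4.5 Proof of Proposition 1

By hypothesis, $d_k=x_{k+1}-x_k=O(\|x_{k+1}\|)$. Hence $w_{k+1}=O(\|d_k\|^2)=O(\|x_{k+1}\|^2)$. It follows that $|s_k|/\|x_k\|\to1$ and $w_k=O(s_k^2)$.

Fix $\eta\in(0,1/2)$, and call step $k$ *large* if $|\xi_k|\ge\eta|s_k|$. A large step has $|\xi_k|\asymp|s_{k+1}|$. By (7), it gives $w_{k+1}=s_{k+1}^2(\gamma_k\kappa+o(1))$, with $\gamma_k$ in a compact subset of $(0,\infty)$. Since $2\le\mu-2$, the next step is short when $k$ is large enough. If some $\eta$ gives infinitely many large steps, the error ratios of the steps following them tend to $1$. Otherwise all the ratios tend to $1$. This proves the first claim.

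Now let $\mu$ be even and not a power of two. For every $j$, each sufficiently late large step is followed by $j$ short steps. So the large steps have density zero. Each of them increases $\log(1/|s|)$ by at most a constant, while every other step increases it by at most $2\eta$. Thus $\limsup_k k^{-1}\log(1/|s_k|)\le2\eta$, and $\eta$ is arbitrary. ∎

## 5 Sublinear Convergence

Theorem 1(c) does not say whether the iterates converge. Under an open sign condition they do, and we can bound the speed of every sequence in a starlike domain.

**Theorem 2** *Let $x^*$ have corank one and finite multiplicity $\mu\ge3$, and suppose that $h^TQ$ is positive definite. Then Newton's method converges to $x^*$ from a starlike domain that excludes no admissible direction with $c\,G(t)^\nu>0$. Suppose in addition that either*

(i) *$\mu$ is even and not a power of two, or*

(ii) *$\mu$ is odd, divides no number $2^j+1$, and $\lambda>(N-1)^{N-1}/N^N$.*

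*Then each Newton sequence from this domain satisfies, for some $C$ and all large $k$,*
$$\|x_k-x^*\|\ge\exp(-Ck/\log k). \tag{12}$$

Since $G(-t)=-G(t)$, the domain contains half of all directions in case (i). In case (ii), definiteness gives $h^T\hat\omega>0$, so $c>0$ and the domain is directionally dense. Thus, for each multiplicity in Theorem 1(c), sublinear convergence occurs on an open set of problems.

### 5.1 An Invariant Region

By definiteness, $\|Q(d)\|\asymp\|d\|^2$, and there is $a>0$ with $h^TQ(d)\ge2a\|Q(d)\|$ for all $d$. Consider points with small $|s|$ and
$$cs^\nu>0,\qquad0<\|w\|\le|s|^{3/2},\qquad h^Tw\ge a\|w\| . \tag{13}$$
By (9), $x_1$ is such a point for the stated directions and small $\rho$. Define
$$u=\frac{cs^\nu}{\mu cs^\nu+h^Tw}=\frac1{1+\nu\zeta(x)}\in\Big(0,\frac1\mu\Big),\qquad e=|s|u+\|w\| .$$
The two terms in the first denominator are positive, so (5) gives $D=(\mu cs^\nu+h^Tw)(1+O(s))>0$. Therefore
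$$\xi=-su\,(1+O(s))+O(\|w\|),\qquad \frac{s^+}{s}=1-u+O(|s|^{1/2}). \tag{14}$$
In particular, $|\xi|+\|w\|\asymp e$. By (7), $w^+=Q(\xi,-w)+O(|s|e^2)$, and hence
$$\|w^+\|\asymp e^2,\qquad h^Tw^+\ge a\|w^+\| . \tag{15}$$
Since $e=O(s)$, the point $x^+$ again satisfies (13).

We must also check that $|s|$ stays small. By (14), there is $C_1$ with $|s^+|\le|s|-\frac34|s|u+C_1\|w\|$. Put $P=|s|+(C_1+1)\|w\|$. For small $P$, (15) gives $(C_1+1)\|w^+\|\le e/4$, so
$$P^+\le P-e/2 .$$
Thus all iterates satisfy (13), $P_k$ decreases, and $e_k\to0$. Hence $w_k\to0$ and $|s_k|$ converges. A positive limit would force $u_k\to1/\mu$, contradicting $e_k\to0$. So $x_k\to0$.

### 5.2 The Tent Map

Put $L_k=\log(1/|s_k|)$, and define $\beta_k$ by $\|w_k\|=|s_k|^{\beta_k}$. From (13) and (14),
$$u_k\asymp\min\big(1,|s_k|^{\nu-\beta_k}\big),\qquad L_{k+1}-L_k=O\big(u_k+|s_k|^{1/2}\big). \tag{16}$$
Taking logarithms in (15), we obtain
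$$\beta_{k+1}=\Theta(\beta_k)+O(1/L_k),\qquad\Theta(\beta)=2\min\{\beta,\max(1,\mu-\beta)\}. \tag{17}$$
The map $\Theta$ has Lipschitz constant $2$. It equals $2$ on $[\nu,\infty)$, and it sends $b_j$ to $b_{j+1}$.

For large $k$, put $L=L_k$ and consider the *block* of $\lfloor\frac12\log_2L\rfloor$ steps that starts at $x_k$. We claim that
$$\sum_{j\text{ in the block}}u_j=O(1). \tag{18}$$

Within the block $L_j=L+O(\log L)$, so terms of size $O(1/L)$ or $O(|s_j|^{1/2})$ contribute $o(1)$ in total. We may thus assume that there is a first index $i$ in the block with $u_i\ge1/L$. By (16), $\beta_i\ge\nu-O(\log L/L)$, and so $\beta_{i+1}=2+O(\log L/L)$. Iterating (17), we find for the rest of the block that
$$|\beta_{i+j}-\Theta^{j-1}(2)|=O\big(2^j\log L/L\big)=O\big(\log L/\sqrt L\big)=o(1). \tag{19}$$

In case (i), $\Theta^{j-1}(2)=b_j\le\nu-1$ for all $j\ge1$. By (16), $u_{i+j}=O(|s_{i+j}|^{1/2})$, and (18) follows.

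In case (ii), the orbit of $2$ under $\Theta$ has period $m$. The same estimate disposes of all $j$ not divisible by $m$. It remains to show that $\zeta(x_i),\zeta(x_{i+m}),\dots$ grow geometrically within the block, since $u=1/(1+\nu\zeta)$ and $\zeta>1$.

Let $\zeta$ and $\zeta'$ be consecutive terms of this list. At the first of the two points, $|s|u=|s|^{1+o(1)}\ge\|w\|$, so (15) gives $\|w^+\|\asymp s^2\zeta^{-2}$. By (19), (16) and (15), the next $m-1$ steps satisfy
$$\|w^+\|\asymp\|w\|^2\ \text{ if } b_j<\mu/2,\qquad \|w^+\|\asymp s^{2\mu}/\|w\|^2\ \text{ if } b_j>\mu/2 .$$
They therefore end with $\|w\|\asymp|s|^\nu\zeta^{-\varepsilon N}=|s|^\nu\zeta^N$, which means that $\zeta'\asymp\zeta^N$. Hence there is a constant $K$ such that $\zeta'\ge2\zeta$ whenever $\zeta\ge K$.

For $\zeta\in[1,K]$, (13) bounds $\|w\|/|s|^\nu$, and Lemma 4 gives $\zeta'=1+\lambda\zeta^N+O(s)$. The minimum of $(1+\lambda\zeta^N)/\zeta$ over $\zeta>0$ is
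$$\frac N{N-1}\big(\lambda(N-1)\big)^{1/N},$$
which exceeds $1$ by hypothesis. So, for large $k$, the ratio $\zeta'/\zeta$ is bounded below by a constant greater than $1$. This proves (18).

### 5.3 Convergence Rate

By (16) and (18), $L$ changes by $O(1)$ within a block. Hence $L\log L$ changes by $O(\log L)$, which is at most a constant times the length of the block. Dividing the tail of the sequence into consecutive blocks, we obtain $L_k\log L_k=O(k)$. This gives $L_k=O(k/\log k)$, and (12) follows. ∎

## 6 Acceleration by Overrelaxation

The obstruction found above arises because every long step resets the exponent to $2$. A step that is overrelaxed so as to take $|s|$ to about $|s|^q$ resets the exponent to $2/q$ instead. We choose $q$ so that repeated doubling carries this exponent past $\mu-1$ without folding. Specifically, we require
$$q>1,\qquad q(q+\mu-2)<2^p\le q\mu . \tag{20}$$
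These inequalities imply $q<2$. They hold for $q=2^p/\mu$ if $\mu$ is not a power of two, and for $q=1+1/(2\mu)$ if it is.

With $d_k$ denoting the Newton step at $x_k$, the iteration is
$$x_{k+1}=x_k+\alpha_kd_k,\qquad\alpha_k=\begin{cases}1-\|d_0\|^{2/q-1},&k=0,\\ \mu\,(1-\|d_k\|^{q-1}),&k=p,2p,3p,\dots,\\1,&\text{otherwise.}\end{cases} \tag{21}$$
For $\mu=3$ and $\mu=4$, every second step is overrelaxed, as in [10, 12].

**Theorem 3** *Suppose that Assumption 1 holds and that $q$ satisfies (20). From a directionally dense starlike domain, the iterates (21) are well defined and converge to $x^*$, with*
$$\lim_{j\to\infty}\frac{\|x_{(j+1)p}-x^*\|}{\|x_{jp}-x^*\|^q}=\mu^{1-q}.$$

In the proof we put $b=2/q\in(1,2)$.

### 6.1 The Anchor Step

Let $x_0=\rho t$, with $t$ in a compact set of admissible directions. By (8), $d_0=\rho\bar d+O(\rho^2)$ with $\bar d\ne0$. Since $1-\alpha_0=\|d_0\|^{b-1}$ and $1<b<2$, Lemma 2 gives
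$$s_1=\rho\,(G(t)+o(1)),\qquad w_1=|s_1|^b\big(\|\bar d\|^{b-1}|G(t)|^{-b}\,t_y+o(1)\big).$$
Thus, for small $\rho$, the point $x_1$ has the form
$$w=|s|^b\omega,\qquad\omega\in K, \tag{22}$$
for a compact set $K\subset\mathcal V$. We enlarge $K$ to contain a neighborhood of $\mu^{2-b}\kappa$.

### 6.2 The Induction Step

Let $x$ satisfy (22). All estimates below are uniform in $\omega\in K$ as $s\to0$.

We first take $p-1$ ordinary steps, numbered $i=0,\dots,p-2$. We claim that step $i$ starts from
$$w=|s|^{2^ib}\big(T^i(\omega)+o(1)\big).$$
By (20), $2^ib\le\mu/2<\nu$, and the first inequality is strict if $i<p-2$. Given the claim for $i$, (5) yields $D=h^Tw\,(1+o(1))$ and $E=O(\|w\|^2)$. Hence $\xi=O(\|w\|)=o(|s|)$ and $w^+=O(\|w\|^2)$. If $i<p-2$, then $E=-R(w)+o(\|w\|^2)$, and (7) gives $w^+=T(w)+o(\|w\|^2)$. This is the claim for $i+1$.

After these steps, $s$ has changed by a factor $1+o(1)$, and by (20),
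$$w=O\big(|s|^{2^p/q}\big)=o\big(|s|^{\nu+q-1}\big).$$
Since $q<2$ and $\mu\ge3$, (5) and (6) now give
$$\xi=-\frac s\mu\big(1+o(|s|^{q-1})\big),\qquad\|d\|=\frac{|s|}\mu(1+o(1)).$$
We also have $w=o(s^2)$. The overrelaxed step therefore produces
$$s^+=s\,(|s|/\mu)^{q-1}(1+o(1)),\qquad w^+=s^2(\kappa+o(1))=|s^+|^b\big(\mu^{2-b}\kappa+o(1)\big). \tag{23}$$

If $|s|$ is below a threshold that depends on $K$, then $x^+$ again satisfies (22), and the $p$ steps have at least halved $|s|$. By induction, the iterates are defined and converge to $0$. Since $\|x_k\|=|s_k|(1+o(1))$, the limit in Theorem 3 follows from (23). ∎

## 7 Application to Minimization and Complementarity Problems

Both linear and sublinear convergence occur within one family of polynomials. For $\mu\ge3$, let
$$f_\mu(s,y)=\frac{W^2}2+\frac{W^3}3+\frac{2s^{\mu+1}}{\mu+1},\qquad W=y+s^2 .$$
The origin is a critical point, and it is a strict local minimizer when $\mu$ is odd.

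**Corollary 1** *Let $t_s>0$ and $t_y\ne0$, and let $\rho>0$ be sufficiently small. Then Newton's method for $\nabla f_\mu=0$, started at $\rho t$, converges to the origin. The convergence is R-linear if and only if $\mu$ divides $2^j$ or $2^j+1$ for some $j$. Otherwise (12) holds.*

*Proof* The map $F=\nabla f_\mu$ is in standard form, with $w=W+W^2$ and $g=2sw+2s^\mu$. So $c=h=2$, $R=0$, $Q=s^2+y^2$ and $G(t)=t_s$. The form $h^TQ$ is positive definite, and Theorem 2 gives convergence. Even values of $\mu$ are covered by Theorems 1(a) and 2(i).

For odd $\mu$, we have $\kappa=1$, $T(v)=v^2$ and $U(v)=v^{-2}$. Hence $\hat\omega=1$, $\lambda=\nu^{-\varepsilon N-1}>0$ and $\zeta_0(t)>1$. If $\varepsilon=1$, the proof of Theorem 1(b) applies to $t$. If $\varepsilon=-1$, then $\lambda=\nu^{N-1}>1$, and Theorem 2(ii) applies. ∎

**Table 1** Behavior of Newton's method for $\nabla f_\mu=0$, as given by Corollary 1.

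| $\mu$ | exponents $b_j$ | convergence | steps per long step |
|---|---|---|---|
| 3 | 2 | linear | 1 |
| 4 | 2, 4 | linear | 2 |
| 5 | 2, 4 | linear | 2 |
| 6 | 2, 4, 4, … | sublinear | — |
| 7 | 2, 4, 6 | sublinear | — |
| 8 | 2, 4, 8 | linear | 3 |
| 9 | 2, 4, 8 | linear | 3 |
| 10 | 2, 4, 8, 4, 8, … | sublinear | — |
| 11 | 2, 4, 8, 6, 10 | linear | 5 |
| 12 | 2, 4, 8, 8, … | sublinear | — |
| 13 | 2, 4, 8, 10, 6, 12 | linear | 6 |

Oberlin and Wright [12] solve the complementarity problem $0\le x\perp f(x)\ge0$ by applying Newton's method to
$$\Psi_i(x)=2x_if_i(x)-\min(0,x_i+f_i(x))^2 .$$
For smooth $f$, the map $\Psi$ is smooth near a strictly complementary solution, so our results can be applied there. Their problem quarquad has a solution $(1,0)$ of multiplicity $4$, at which they observe the ratio $3/4$. At that solution the curve $w=0$ is a straight line, so $\kappa=0$ and the solution is not curved.

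For comparison, take $f(x)=\nabla f_\mu(x-x^*)$ with $x^*=(1,1)$. Then $\Psi/2$ has the data $c=h=2$, $R=0$ and $Q=s^2+2y^2$. For $\mu=4$, Theorem 1(a) shows that the reduction by $3/4$ takes two steps. For $\mu=6$, Theorem 2 shows that convergence is sublinear from half of all directions. In both cases the iteration (21) converges superlinearly from almost every direction.

Two questions remain open. We have not decided property (G) for every negative $\lambda$ in Theorem 1(b), and we have not shown that the bound (12) is attained by typical sequences.

## A Verification of (11)

Here $\varphi(\zeta)=1+\lambda\zeta^{-N}$ with $N$ even. For $\zeta\in J$ we write $\zeta_i=\varphi^i(\zeta)$, $i=1,2,3$.

*The case $\mu=3$.* We have $N=\nu=2$. Take $\lambda=-1.3$ and $J=[0.985,0.995]$. Then
$$\zeta_1\in[-0.34,-0.31],\qquad\zeta_2\in[-13,-10],\qquad\zeta_3\in[0.987,0.993].$$
Moreover, $r(\zeta)\ge1.97/2.97$, $|r(\zeta_1)|\ge0.62/0.38$ and $r(\zeta_2)>1$. The product exceeds $1.08$.

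*The case $\mu\ge5$.* We have $N\ge b_m=\nu\ge4$. Take
$$\lambda=-1-\frac2{3\nu},\qquad J=\Big\{\zeta>0:\ |\zeta^{-N}-1|\le\frac1{20\nu}\Big\},\qquad\sigma=\frac3{4\nu}\le\frac3{16}.$$
Then $1<|\lambda|\le7/6$. For $\zeta\in J$ we have $\zeta\ge80/81$, so $r(\zeta)\ge3/4$.

Next, $|\nu\zeta_1+2/3|\le7/120$, so $\nu\zeta_1\in[-3/4,-3/5]$. Thus $|r(\zeta_1)|\ge3/2$ and $|\zeta_1|\le\sigma$. It follows that $\zeta_2\le1-\sigma^{-N}\le-1/\sigma$, and hence $r(\zeta_2)>1$. The product in (11) is therefore at least $9/8$.

Finally, $0<1-\zeta_3\le\frac76\sigma^N$. By Bernoulli's inequality,
$$0<\zeta_3^{-N}-1\le\frac73N\sigma^N=\frac7{4\nu}N\sigma^{N-1}\le\frac7\nu\Big(\frac3{16}\Big)^3<\frac1{20\nu}.$$
So $\zeta_3$ lies in the interior of $J$. ∎
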